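# A short proof of the homeostasis property in conformal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Zheng showed that split and jackknife-plus conformal prediction remain valid for iid data under an arbitrary learning model, a property they call *homeostasis*. We give one short proof for both procedures. The subjects are lined up so as to contradict as few residual comparisons as possible. The position of the new subject is then uniform, and moving it to either end of the line bounds both predictive distributions at all levels. The double counting behind the usual jackknife-plus proof is not needed. We also derive the four companion results on interval length and fixed designs from one elementary perturbation lemma. For a fixed design, this improves the asymptotic jackknife-plus coverage from at least $1-2\alpha$ to exactly $1-\alpha$.

*Keywords:* Predictive distribution; Jackknife plus; Median order; Fixed design; Model mis-specification

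## 1. Introduction

Consider observed data $\mathcal D=\{(\mathbf x_i,y_i),\ i=1,\dots,n\}$ on subjects $s_1,\dots,s_n$, and a further subject $s_{new}$ whose response $y_{new}$ is to be predicted from $\mathbf x_{new}$. Two settings are of interest. In the first, which contains the iid case,

$$(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n),(\mathbf x_{new},y_{new})\ \text{ are exchangeable.}\tag{1}$$

In the second, the covariates are fixed or conditioned on, and $\mathbf x_{new}$ need not resemble the others.

The main result of Xie and Zheng [13] is the *homeostasis* property: for iid data, conformal predictive distributions are valid however wrong the learning model is. It is stated in their Propositions 1 and 2. Their Propositions 3 and 5 show that a wrong linear model lengthens the prediction interval, and their Propositions 4 and 6 show that the correct one stays valid in the second setting. We refer to these statements as XZ1–XZ6. We prove all six, with one misprint in XZ2 corrected.

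Validity of the split procedure is a classical rank argument (cf., e.g., [9,12]). The jackknife-plus procedure is harder, because each comparison of residuals uses a different fitted model and there is no evident rank. Barber et al. [3] resolved this with a tournament of leave-two-out residuals. They fix a level, form the set of "strange" subjects, and count the games within that set in two ways, as in Landau [7]. The resulting inequality bounds the size of the set, and exchangeability turns this into a probability. That argument, packaged as a tournament lemma in [2], is the simplest one known to us. It is followed in [14], and it underlies the recent refinement by Gasparin [4].

We keep the leave-two-out comparisons of [3], but dispense with the strange set and the count. There is a rank after all, namely the position of $s_{new}$ in an ordering with the fewest upsets. Such orderings go back to Slater [10] and are known in graph theory as *median orders*. The one move we use is their standard feedback property (cf., [5]), which we prove in a sentence. We know of no earlier use of median orders in conformal prediction.

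For the model-based results, we compare fitted residuals with the true errors one pair at a time. Comparison with an oracle rank through Markov's inequality is an idea from the stability analysis in [3]; see also [6] and [8]. For iid data, limiting lengths are studied in [9,11], and asymptotically exact jackknife-plus coverage in [1].

Section 2 treats the homeostasis property. Section 3 treats the linear model, in the iid and non-iid cases. Section 4 gives two examples that mark the limits of the results, and Section 5 concludes. Complete proofs are in the Appendix, and they rely on none of the cited results.

## 2. Conformal prediction, predictive distributions and a uniform rank

### 2.1. Two procedures and three predictive functions

Each procedure attaches a fitted model $\hat\mu_i$ to each of the subjects $s_1,\dots,s_m$.

**Split conformal prediction.** Here $m<n$, and every $\hat\mu_i$ is the same model, trained on $\mathcal D_2=\{(\mathbf x_j,y_j):m<j\le n\}$. The split is chosen independently of the data and is treated as fixed.

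**Jackknife-plus conformal prediction.** Here $m=n$, and $\hat\mu_i$ is trained on $\mathcal D\setminus\{(\mathbf x_i,y_i)\}$. As usual, the learning algorithm does not depend on the order of its training data.

For a potential value $y$ of $y_{new}$, the conformity scores are $R_i=y_i-\hat\mu_i(\mathbf x_i)$ and $R_i^*=y-\hat\mu_i(\mathbf x_{new})$. Put

$$N=m+1,\qquad T_i=\hat\mu_i(\mathbf x_{new})+R_i,$$

so that $R_i^*-R_i=y-T_i$. The lower and upper predictive distributions of [13] are

$$Q^-(y)=\frac{1+\#\{i:T_i\le y\}}{N},\qquad Q^+(y)=\frac{\#\{i:T_i<y\}}{N},\tag{2}$$

and the predictive curve is $PV(y)=2\min\{Q^-(y),\,1-Q^+(y)\}$.

### 2.2. Line-ups and the homeostasis property

We call the $N$ subjects $s_1,\dots,s_m,s_{new}$ *active*.

**Definition 1.** Two active subjects are compared by their residuals under one fitted model. In the split procedure this model is trained on $\mathcal D_2$. In the jackknife-plus procedure it is trained on the other $n-1$ active subjects. The subject with the strictly larger residual ***beats*** the other. A ***line-up*** is an ordering of the active subjects from bottom to top. An ***upset*** is a pair in which the lower subject beats the higher one.

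Thus $s_i$ beats $s_{new}$ exactly when $T_i>y_{new}$, and $s_{new}$ beats $s_i$ exactly when $T_i<y_{new}$. In the split procedure, sorting by residual gives a line-up with no upsets. A toy example shows that this may be impossible for the jackknife plus.

**Example 1.** Let $n=2$, and let the three pairs $(x,y)$ be $(0,0),(1,0),(2,0)$ in random order. Suppose that training on the point with covariate $k$ returns $\hat\mu(x)=\mathbf 1(x\equiv k+1 \bmod 3)$. Naming the subjects by their covariates, 1 beats 0, 2 beats 1, and 0 beats 2. The best line-ups are the three rotations of $(0,1,2)$, each with one upset.

Still, in a line-up with the fewest upsets, no subject is beaten by more than half of those below it. Otherwise, moving it to the bottom would improve the line-up. This accounts for the factor 2 in the following proposition, which is proved in Appendix A.1.

**Proposition 1** *(Homeostasis). Assume (1). Let $\kappa=1$ for the split procedure and $\kappa=2$ for the jackknife-plus procedure. For any learning model, $Q^-$ and $Q^+$ are nondecreasing, and for all $t\in(0,1)$,*

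$$\mathbb P\{Q^-(y_{new})\le t\}\le\kappa t,\qquad \mathbb P\{1-Q^+(y_{new})\le t\}\le\kappa t,\qquad \mathbb P\{PV(y_{new})\le t\}\le\kappa t.\tag{3}$$

**Remark.** For $\kappa=1$, taking $t=\alpha$, $1-\alpha$ and $\alpha$, respectively, gives XZ1. For $\kappa=2$, taking $t=\alpha/2$ gives XZ2, with its first inequality in the form $\mathbb P\{Q^+(y_{new})\le1-\alpha/2\}\ge1-\alpha$. This is the form used in [13] to bound the Type-I error. The printed form, $\mathbb P\{Q^+(y_{new})\le\alpha/2\}\ge\alpha$, is false. Indeed, if $\hat\mu\equiv0$ and the responses are iid and continuous, then $NQ^+(y_{new})$ is uniform on $\{0,\dots,n\}$, and that probability tends to $\alpha/2$.

## 3. Model-based prediction under correct and wrong learning models

Suppose now that

$$y_i=\mathbf x_i^T\beta+\epsilon_i=\mathbf z_i^T\beta_1+\mathbf w_i^T\beta_2+\epsilon_i,\qquad i=1,\dots,n\text{ and }new,\tag{4}$$

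where $\mathbf x_i=(\mathbf z_i^T,\mathbf w_i^T)^T$ has fixed dimension $p$. The errors are iid with mean zero and are independent of the covariates. The learning model is fitted by least squares on $\mathbf v$, where $\mathbf v=\mathbf x$ for the correct model and $\mathbf v=\mathbf z$ for the wrong one. Write $\hat\mu_i(\mathbf x)=\mathbf v^T\hat\theta_i$. For any fixed $\theta$, both procedures satisfy

$$T_i=\mathbf v_{new}^T\theta+e_i+\delta_i,\qquad e_i=y_i-\mathbf v_i^T\theta,\qquad \delta_i=(\mathbf v_{new}-\mathbf v_i)^T(\hat\theta_i-\theta).\tag{5}$$

Since (2) involves only counts, it suffices that most of the $\delta_i$ are small. We therefore need neither a formula for deleted residuals nor a bound on the largest leverage.

Let $T_{(1)}\le\dots\le T_{(m)}$ be the ordered $T_i$, with $T_{(0)}=-\infty$ and $T_{(N)}=\infty$. We consider the intervals

$$C_{a,b}=[T_{(a)},T_{(b)}),\qquad 0\le a\le b\le N.$$

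Including the right endpoint changes none of the results below. The intervals displayed in [13] have $a=\lfloor\alpha N/2\rfloor-1$ and $b=\lfloor(1-\alpha/2)N\rfloor$, where $\alpha N\ge2$ so that $a\ge 0$. The set $\{y:PV(y)\ge\alpha\}$ has $a=\lceil\alpha N/2\rceil-1$ and $b=\lfloor(1-\alpha/2)N\rfloor+1$. We write $C_\alpha$ for either choice, with $\alpha\in(0,1)$ fixed. Both satisfy

$$\frac{b-a}{N}\ge1-\alpha,\qquad\text{and}\qquad \Big(\frac aN,\frac bN\Big)\to\Big(\frac\alpha2,\,1-\frac\alpha2\Big)\ \text{ as }N\to\infty.\tag{6}$$

### 3.1. The iid case

The wrong model pays for its validity in length, because $e_i$ absorbs the omitted covariates. The next proposition, proved in Appendix A.3, gives the inequalities displayed in XZ3 and XZ5. (The sentences following those displays name the two intervals in reverse order.)

**Proposition 2** *(Length). In model (4), let $\epsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$. Let the $\mathbf x_i$ be iid normal with $\mathbb E\,\mathbf x_1\mathbf x_1^T$ invertible, and assume $\beta_2^T\Sigma_{w|z}\beta_2>0$, where $\Sigma_{w|z}=\mathrm{var}(\mathbf w_1\mid\mathbf z_1)$. For the split procedure, let $m,n-m\to\infty$, with $\mathbf x_{new}$ arbitrary. For the jackknife-plus procedure, let $n\to\infty$, with $\mathbf x_{new}$ fixed or equal to the sample mean $\bar{\mathbf x}$.*

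*Then the length of $C_\alpha$ converges in probability to $2\sigma\Phi^{-1}(1-\alpha/2)$ under the correct model and to $2\tau\Phi^{-1}(1-\alpha/2)$ under the wrong model, for a constant $\tau>0$ with*

$$\tau^2\ge\sigma^2+\beta_2^T\Sigma_{w|z}\beta_2 .$$

*In particular, the wrong model gives the longer interval with probability tending to one.*

### 3.2. The non-iid case

We now condition on all covariates and use the correct model. Let $S=\sum_j\mathbf x_j\mathbf x_j^T$, summed over $\mathcal D_2$ for the split procedure and over $\mathcal D$ for the jackknife plus. Let $\nu$ be the number of terms, that is, $n-m$ or $n$. The design conditions are as follows.

**(A1)** As $\nu\to\infty$, $\mathbf x_{new}$ stays bounded, and in the split procedure $\mathbf x_1,\dots,\mathbf x_m$ stay uniformly bounded. In addition, either

* (i) $\lambda_{min}(S)\to\infty$ and $\sigma^2=\mathrm{var}(\epsilon_1)<\infty$; or
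* (ii) all covariates are uniformly bounded and $\liminf\lambda_{min}(S)/\nu>0$.

Case (i) is the fixed design of [13]. Their random design has bounded iid covariates with an invertible second-moment matrix, so it satisfies (ii) almost surely by the strong law. The finite variance in (i) and the control of the calibration covariates are left implicit in their "standard conditions". Example 3 shows that neither can simply be omitted.

The subjects are no longer exchangeable, but their errors are. Lining up the subjects by their errors leads to the next proposition, proved in Appendix A.4.

**Proposition 3** *(Conditional validity). In model (4), let the errors have a continuous distribution, assume (A1), and use the correct model. For both procedures, as $\nu\to\infty$,*

$$\max_{0\le a\le b\le N}\Big|\,\mathbb P(y_{new}\in C_{a,b}\mid\mathbf x_1,\dots,\mathbf x_n,\mathbf x_{new})-\frac{b-a}{N}\Big|\to0 .$$

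*In the split procedure, $m$ may stay fixed or vary in any way.*

By (6), the conditional coverage of $C_\alpha$ is at least $1-\alpha-o(1)$, which is XZ4. For the jackknife plus it tends to exactly $1-\alpha$, which strengthens the bound $1-2\alpha$ of XZ6.

## 4. Examples

**Example 2** *(A wrong model with a fixed target).* In the setting of Proposition 2, fix $\mathbf x_{new}$ and use the wrong model. Appendix A.3 shows that the endpoints of $C_\alpha$ converge to finite limits that do not involve $\mathbf w_{new}$. However, $y_{new}\sim N(\mathbf z_{new}^T\beta_1+\mathbf w_{new}^T\beta_2,\sigma^2)$. The limiting coverage is therefore arbitrarily small when $|\mathbf w_{new}^T\beta_2|$ is large. This is the breakdown of homeostasis described in [13].

**Example 3** *(The design conditions).* Take the split procedure with $p=1$, $x_{new}=0$, fixed $m$, and $1\le a\le b\le m$. If $x_1=\dots=x_m$, then all the $\delta_i$ in (5), with $\theta=\beta$, equal $\delta=-x_1(\hat\theta_1-\beta)$. The coverage tends to zero whenever $|\delta|\to\infty$ in probability. This happens in both of the following designs, although $S\to\infty$.

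* The errors are standard normal, the training covariates equal 1, and $x_1=\nu$. Then $\delta\sim N(0,\nu)$.
* The errors are symmetric stable with index $3/2$, the training covariates are $j^{-1/2}$ for $j=1,\dots,\nu$, and $x_1=1$. Then $\delta$ is distributed as $\epsilon_1$ times $(\sum_j j^{-3/4})^{2/3}/\sum_j j^{-1}$, and this factor diverges.

## 5. Conclusion

The homeostasis property rests on one uniform rank. A line-up with the fewest upsets supplies that rank for both procedures, and one move of the new subject gives the factor 2. The tournament lemma is itself short, so for a single tail the saving lies in the steps removed more than in the lines written. There is no level-dependent set of subjects, no double count, and no inequality to solve for the size of that set. The same line-up serves both tails, all levels and tied scores.

For the linear model, the main text of [13] treats the two procedures separately and analyzes the jackknife plus through hat-matrix formulas. Here all four statements follow from identity (5) and Lemma 1 below.

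## Appendix A. Proofs

### A.1. Proof of Proposition 1

Monotonicity is evident from (2). Choose a line-up uniformly at random among those with the fewest upsets, and let $K$ be the position of $s_{new}$ from the bottom. Relabelling the active subjects preserves the law of the data and merely relabels the optimal line-ups. Hence all $N$ subjects are equally likely to occupy any given position, and $K$ is uniform on $\{1,\dots,N\}$.

Suppose that $A$ of the $K-1$ subjects below $s_{new}$ beat it. In the split procedure there are no upsets, so $A=0$. In the jackknife-plus procedure, moving $s_{new}$ to the bottom removes $A$ upsets and creates at most $K-1-A$, so minimality gives $A\le(K-1)/2$. The other $K-1-A$ subjects below $s_{new}$ have $T_i\le y_{new}$. In both procedures, therefore,

$$NQ^-(y_{new})\ge K-A\ge K/\kappa .$$

Interchanging top with bottom, and "beats" with "is beaten by", gives

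$$N\{1-Q^+(y_{new})\}=1+\#\{i:T_i\ge y_{new}\}\ge(N+1-K)/\kappa .$$

Since $K$ and $N+1-K$ are both uniform, each of the first two events in (3) has probability at most $\mathbb P(K\le\kappa Nt)\le\kappa t$. The third event is the union of the first two at level $t/2$. ∎

### A.2. A perturbation lemma

**Lemma 1.** *Let $V_1,\dots,V_m$ each have the law of a fixed variable $V$ with $\mathbb P(V=0)=0$. Suppose that, along a sequence of problems,*

$$\frac1m\sum_{i=1}^m\mathbb P(|\delta_i|>\eta)\to0\quad\text{for every }\eta>0.\tag{7}$$

*Then $m^{-1}\,\mathbb E\,\big|\#\{i:V_i\ge\delta_i\}-\#\{i:V_i\ge0\}\big|\to0$. No independence is required.*

*Proof.* An index $i$ lies in just one of the two sets only if $|V_i|\le\eta$ or $|\delta_i|>\eta$. The upper limit is thus at most $\mathbb P(|V|\le\eta)$. Let $\eta\downarrow0$. ∎

### A.3. Proof of Proposition 2

In the split procedure, changing $\mathbf x_{new}$ shifts all the $T_i$ equally, so we may take it fixed. In (5), let $\theta=(\mathbb E\,\mathbf v_1\mathbf v_1^T)^{-1}\mathbb E\,\mathbf v_1y_1$. The $e_i$ are iid normal, with distribution function $F$, say. Under the correct model, $e_i=\epsilon_i$. Under the wrong model,

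$$\tau^2:=\mathrm{var}(e_1)\ge\mathbb E\,\mathrm{var}(e_1\mid\mathbf z_1)=\sigma^2+\beta_2^T\Sigma_{w|z}\beta_2 .$$

The estimator $\hat\theta_1$ is least squares on a growing iid sample, so $\hat\theta_1\to\theta$ in probability by the law of large numbers. As $\mathbf v_{new}-\mathbf v_1=O_p(1)$, we get $\delta_1\to0$ in probability. By symmetry all the $\delta_i$ have the same law, so (7) holds.

Lemma 1 with $V_i=t-e_i$ and the law of large numbers now give, for every $t$,

$$m^{-1}\#\{i:e_i+\delta_i\le t\}\to F(t)\quad\text{in probability.}$$

If $k/N\to u\in(0,1)$, applying this on either side of $F^{-1}(u)$ shows that $T_{(k)}-\mathbf v_{new}^T\theta\to F^{-1}(u)$ in probability. By (6), the length converges to $F^{-1}(1-\alpha/2)-F^{-1}(\alpha/2)=2\,\mathrm{sd}(e_1)\,\Phi^{-1}(1-\alpha/2)$. ∎

### A.4. Proof of Proposition 3

All probabilities are conditional on the covariates. In (5), take $\theta=\beta$, so that $e_i=\epsilon_i$.

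*Step 1: condition (7).* Let $S_i$ be the Gram matrix of the training set of $\hat\mu_i$, and let $h_i=\mathbf x_i^TS^{-1}\mathbf x_i$ for each active subject. Call $i\le m$ *good* if $S_i\succeq S/2$. In the split procedure every $i$ is good. In the jackknife-plus procedure, $S_i=S-\mathbf x_i\mathbf x_i^T\succeq(1-h_i)S$ by the Cauchy–Schwarz inequality, and $\sum_{i\le n}h_i=p$. So at most $2p$ indices are not good, and they contribute at most $2p/n$ to (7). For good $i$,

$$\delta_i=\sum_j c_{ij}\epsilon_j,\qquad c_{ij}=(\mathbf x_{new}-\mathbf x_i)^TS_i^{-1}\mathbf x_j,$$

where $j$ runs over the training set of $\hat\mu_i$.

In case (i) of (A1),

$$\mathbb E\,\delta_i^2=\sigma^2(\mathbf x_{new}-\mathbf x_i)^TS_i^{-1}(\mathbf x_{new}-\mathbf x_i)\le4\sigma^2(h_{new}+h_i).$$

Here $h_{new}\to0$. The average of $h_1,\dots,h_m$ is $O(1/\lambda_{min}(S))$ for the split procedure and $p/n$ for the jackknife plus. Chebyshev's inequality gives (7).

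In case (ii), $|c_{ij}|\le C/\nu$ for a constant $C$ and all large $\nu$. Write $\epsilon_j$ as the sum of the centered versions of $\epsilon_j\mathbf 1(|\epsilon_j|\le M)$ and $\epsilon_j\mathbf 1(|\epsilon_j|>M)$. Bounding the first weighted sum by its standard deviation and the second term by term, we obtain

$$\mathbb E|\delta_i|\le CM/\sqrt\nu+2C\,\mathbb E\{|\epsilon_1|\mathbf 1(|\epsilon_1|>M)\}.$$

Let $\nu\to\infty$ and then $M\to\infty$. Markov's inequality gives (7).

*Step 2: comparison of ranks.* Put

$$J=NQ^-(y_{new})=1+\#\{i:\epsilon_{new}-\epsilon_i\ge\delta_i\},\qquad K=1+\#\{i:\epsilon_{new}-\epsilon_i\ge0\}.$$

The errors are iid and continuous, so $K$ is uniform on $\{1,\dots,N\}$. By Lemma 1 with $V_i=\epsilon_{new}-\epsilon_i$, we have $\rho:=\mathbb E|J-K|/N\to0$.

For $\eta>0$, Markov's inequality shows that $|J-K|\le\lfloor\eta N\rfloor$ except with probability at most $\rho/\eta$. Hence

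$$|\mathbb P(J\le k)-k/N|\le\eta+\rho/\eta,\qquad k=0,\dots,N.$$

Since $y_{new}\in C_{a,b}$ exactly when $a<J\le b$, the maximum in the proposition is at most $2\eta+2\rho/\eta$. Let $\nu\to\infty$ and then $\eta\downarrow0$. Finally, $y_{new}$ is continuous and independent of the $T_i$, so including the right endpoint does not change the coverage. ∎
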